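# Sharp Tails for Self-Normalized Martingales: Fractional Degrees of Freedom and Doubly-Uniform Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed design and Gaussian noise, the unregularized self-normalized statistic $R_T=\|S_T\|^2_{V_T^\dagger}$ is chi-squared. For arbitrary adaptive designs, Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that its worst-case mean has order $\log T$ in dimension one and order $T$ in higher dimensions. We determine worst-case tail probabilities up to constant factors, with no assumptions on the covariates.

When Gaussian noise is observed in $B\ge2$ adaptively designed batches, the worst-case tail is that of a chi-squared law whose number of degrees of freedom need not be an integer. That number is $3-2^{2-B}$ for $d=1$, $B+3/2$ for $d=2$, and $(d-1)B+1$ for $d\ge3$. In dimension one, a single formula with universal constants covers all horizons and thresholds. For scalar dyadic martingales, the largest value of $\mathbb P(R_T>u^2)$ has order $\min\{1,Tue^{-u^2/2}\}$ when $2\le u\le T^{1/4}$. Thus a union bound over the rounds does not pay for adaptivity.

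As consequences, the worst-case mean in dimension one is $2\log T+\log\log T+O(1)$ for bounded noise, and Gaussian noise adds $2\log\log\log T$. The minimax doubly-uniform regret is $3\log T+O(1)$.

## 1 Introduction

Chen, Qian, Rakhlin and Zhivotovskiy [3] staged self-normalized martingales and uniform regret as a play with two leads. This sequel keeps the cast and follows the adversary, who has a limited number of moves and wants to waste none of them.

**Act I: What remains of Hoeffding's inequality.** Let $S_T=\sum_t\varepsilon_tX_t$, $V_T=\sum_tX_t^2$ and $R_T=S_T^2/V_T$, where the $\varepsilon_t$ are independent random signs. For deterministic weights, Hoeffding's inequality gives $\mathbb P(R_T>u^2)\le2e^{-u^2/2}$, and Pinelis [11] sharpened this to order $e^{-u^2/2}/u$. Neither bound depends on the scale of the weights.

Suppose now that $X_t$ may depend on the earlier signs. The method of mixtures [13, 5, 1] and stitching arguments [16] still apply, but they introduce a reference scale. Chen et al. [3, Theorem 4] removed it by proving
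$$\mathbb E\,e^{cR_T}\le Te^{c/(1-2c)}\qquad(0<c\le1/4).$$
A related potential appears in the work of Kotłowski [8]. The argument of [3] extends to every $c<1/2$, and then gives the tail bound $Te^{-(u-1)^2/2}$. The accompanying lower bound is $\mathbb ER_T\gtrsim\log T$.

How far can this be improved? If the adversary could only choose when to stop, a union bound would give $Te^{-u^2/2}/u$. We show that choosing the weights is worth a further factor of exactly $u^2$.

**Act II: Looking at the data a few times.** With Gaussian noise the question has a familiar statistical meaning. An experimenter inspects a Brownian motion $T$ times, chooses each inspection time after seeing the previous values, and reports a $z$-score. How large can the false-positive rate be?

For two looks, Proschan and Hunsberger [12] showed that a one-sided test with threshold $u$ and nominal level $\alpha$ can have level $\alpha+\frac14e^{-u^2/2}$. Graf and Bauer [7] studied further adaptations at a single interim look. For repeated tests on a prescribed schedule there is a precise asymptotic theory [9].

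We are not aware of a sharp result for three or more adaptively timed looks, or for the analogous chi-squared statistic in higher dimensions. The latter question also refines the negative result of [3, Theorem 7]. Their linear lower bound for $d\ge2$ redesigns the experiment in every round, and we ask what each redesign is worth.

**Act III: The value of the prediction game.** Gaillard et al. [6] asked for regret bounds in online linear regression that are uniform over both the comparator and the covariates. Chen et al. proved that the minimax rate is $\Theta(\log T)$ for $d=1$ and linear for $d\ge2$. Their $\sqrt T$ regret rate for smooth environments has since been shown to be optimal by Chen and Yu [4].

In dimension one, the known lower bounds are $(1-o(1))\log T$ [15, 6], which is also the optimal regret when the covariates are announced in advance [6]. We show that hiding the covariates triples this value.

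**Finale.** Our contributions are as follows.

- For scalar dyadic martingales we find the sharp replacement for Hoeffding's inequality (Theorem 2). It determines the worst-case mean studied in [3] up to an additive constant (Corollary 4).
- For scalar Gaussian martingales we determine the worst-case tail for every horizon and threshold (Theorem 3). Over long horizons it exceeds the dyadic tail by a factor $\log u$, until it saturates at one.
- In every dimension we determine the worst-case tail for a fixed number of batches (Theorem 5). The cases $d=1$, $d=2$ and $d\ge3$ follow three different formulas.
- We show that the minimax doubly-uniform regret in dimension one is $3\log T+O(1)$, and give a forecaster attaining it (Theorem 6).

## 2 Preliminaries

Let $X_t\in\mathbb R^d$ be predictable and let $Y_t$ be real martingale differences for a filtration $(\mathcal F_t)$. Put
$$S_t=\sum_{i\le t}Y_iX_i,\qquad V_t=\sum_{i\le t}X_iX_i^\top,\qquad R_t=S_t^\top V_t^\dagger S_t .$$
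The noise is *bounded* if $|Y_t|\le1$. It is *sub-Gaussian* if $\mathbb E[e^{aY_t}\mid\mathcal F_{t-1}]\le e^{a^2/2}$ for all real $a$, which bounded noise always is. It is *dyadic*, respectively *Gaussian*, if $Y_t$ is a uniform sign, respectively a standard normal variable, independent of $\mathcal F_{t-1}$.

For $d=1$, let $p_T^{\rm dy}(u)$ and $p_T^{\rm ga}(u)$ be the suprema of $\mathbb P(R_T>u^2)$ over predictable covariates, under dyadic and Gaussian noise.

Throughout, $N$ is standard normal with density $\varphi$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, except in Theorem 5 and its proof, where they may depend on $d$ and $B$.

### 2.1 The ratio as a controlled chain

Let $d=1$. Set $Z_t=S_t/\sqrt{V_t}$ and $h_t=X_t^2/V_t$, with both equal to zero when $V_t=0$. Then $R_t=Z_t^2$ and
$$Z_t=\sqrt{1-h_t}\,Z_{t-1}+\sqrt{h_t}\,\operatorname{sgn}(X_t)Y_t,\qquad Z_t^2\le Z_{t-1}^2+Y_t^2, \tag{1}$$
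where the inequality is Cauchy–Schwarz.

Conversely, any predictable sequence with $h_1=1$ and $h_t\in[0,1)$ for $t\ge2$ is realized by $X_1=1$ and $X_t=\sqrt{V_{t-1}h_t/(1-h_t)}$. The choice $h_t=0$ *freezes* the ratio.

In lower bounds we may also use $h_t=1$, which *restarts* the ratio. Indeed, regard each $h_t$ as a fixed function of the past noise, and replace it by $\min\{h_t,1-\eta\}$ for $t\ge2$. As $\eta\downarrow0$, the final ratio converges on every path. Fatou's lemma therefore transfers lower bounds on $\mathbb P(R_T>u^2)$ and $\mathbb ER_T$. Restarting by a large jump in scale is the device of [3, Proposition 6].

An *attempt* is a strategy that begins with a restart and ends at a stopping time by declaring success or failure. Success requires $|Z|>u$.

**Lemma 1.** *Let the noise be dyadic or Gaussian. Suppose an attempt lasts at most $n\le T$ rounds, has expected duration at most $\bar\tau$, and succeeds with probability $q$. Then some $T$-round strategy satisfies*
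$$\mathbb P(R_T>u^2)\gtrsim\min\{1,(T-n+1)q/\bar\tau\}.$$

### 2.2 The prediction game

In round $t$, a forecaster sees $x_t\in\mathbb R$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Define $S_t,V_t,R_t$ from these data. Completing the square gives
$$\mathrm{Reg}(T):=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{\theta\in\mathbb R}\sum_{t=1}^T(\theta x_t-y_t)^2=R_T+\sum_{t=1}^T(\hat y_t^2-2\hat y_ty_t). \tag{2}$$

## 3 Worst-case tails without assumptions on the covariates

### 3.1 Dimension one: an adaptive Hoeffding inequality

**Theorem 2.** *Let $d=1$ and $u\ge2$. For all predictable covariates,*
$$\mathbb P\Big(\max_{t\le T}R_t>u^2\Big)\lesssim\begin{cases}Tu\,e^{-u^2/2}&\text{for bounded noise},\\ Tu\log u\;e^{-u^2/2}&\text{for sub-Gaussian noise}.\end{cases}$$
*Moreover, for $2\le u\le T^{1/4}$,*
$$p_T^{\rm dy}(u)\asymp\min\{1,Tue^{-u^2/2}\}.$$

The upper bound mixes exponential supermartingales against the scale-invariant measure $d\theta/|\theta|$. This measure is infinite. Subtracting a constant from the integrand makes the mixture finite, at an additive cost in each round.

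The lower bound uses attempts that last $O(1)$ rounds on average and succeed with probability of order $ue^{-u^2/2}$. An attempt begins with large weights, so that it can be abandoned quickly. It continues with small weights, so that a successful path is nearly Gaussian. We do not determine the dyadic tail for $T^{1/4}<u<\sqrt T$.

### 3.2 Dimension one: Gaussian noise at every horizon

Define
$$a_j(u)=u^{1-2^{2-j}}\min\{2^j,\log u\},\qquad j\ge1 .$$

**Theorem 3.** *For all $T\ge1$ and $u\ge2$,*
$$p_T^{\rm ga}(u)\asymp\min\Big\{1,\;e^{-u^2/2}\sum_{j=1}^Ta_j(u)\Big\}.$$

*Proof sketch.* A path that ends at $R$ costs about $e^{-R/2}$, so the adversary wants to land within $O(1)$ of $u^2$. Once $R$ is of order $u^2$, a step aimed across a gap $G=u^2-R$ misses by about $\sqrt G$. Each extra round therefore takes a square root of the gap.

For the upper bound we decompose the chain at its sign changes. Hölder's inequality then shows that no strategy closes the gap faster. Iterated square roots also occur in multistage testing [2] and batched bandits [10]. ∎

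For $T=1,2,3,4,\dots$, the factor multiplying $e^{-u^2/2}$ has order $u^{-1},1,u^{1/2},u^{3/4},\dots$. The second entry agrees with [12].

Let $J=\max\{1,\lceil\log_2\log u\rceil\}$. For $j\ge J$ we have $a_j(u)\asymp u\log u$, so
$$p_T^{\rm ga}(u)\asymp\min\{1,Tu\log u\;e^{-u^2/2}\}\qquad(T\ge2J). \tag{3}$$
Hence the sub-Gaussian bound of Theorem 2 is sharp as well.

In the language of Act II, let $\alpha=\mathbb P(|N|>u)$. Prescribed looks have total level at most $T\alpha$. With $T\ge2J$ adaptively timed looks, the worst-case level has order
$$\min\{1,\;T\alpha\log(1/\alpha)\log\log(1/\alpha)\}.$$

**Corollary 4.** *Let $d=1$. As $T\to\infty$,*
$$\sup\mathbb ER_T=\begin{cases}2\log T+\log\log T+O(1)&\text{for dyadic or bounded noise},\\ 2\log T+\log\log T+2\log\log\log T+O(1)&\text{for Gaussian or sub-Gaussian noise}.\end{cases}$$

The first line evaluates the quantity $\mathcal R_1(T)$ of [3]. Lemma 1 of that paper shows that dyadic noise is extremal among bounded noises. The second line shows that it is not extremal among sub-Gaussian noises, even up to an additive constant.

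### 3.3 Dimension two and higher: degrees of freedom per batch

A *$B$-batch design* consists of $B$ finite lists of covariates in $\mathbb R^d$. Each list, including its length, is chosen after observing the noise of the earlier lists. Let $p_{d,B}(u)$ be the largest probability, under Gaussian noise, that the final statistic exceeds $u^2$. A single batch gives $p_{d,1}(u)=\mathbb P(\chi_d^2>u^2)$.

**Theorem 5.** *Fix $d\ge1$ and $B\ge2$. For all $u\ge2$,*
$$p_{d,B}(u)\asymp u^{\kappa-2}e^{-u^2/2}\asymp\mathbb P(\chi^2_\kappa>u^2),\qquad \kappa=\begin{cases}3-2^{2-B},&d=1,\\ B+\tfrac32,&d=2,\\ (d-1)B+1,&d\ge3.\end{cases}$$

Consequently, the smallest squared radius of a least-squares confidence ellipsoid valid for all $B$-batch designs at level $1-\delta$ is
$$2\log(1/\delta)+(\kappa-2)\log\log(1/\delta)+O_{d,B}(1)\qquad(\delta\to0).$$
This radius involves no sample size, regularizer or bound on the covariates.

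The three cases come from a competition between two moves. The adversary can add fresh noise in the $d-1$ directions orthogonal to $V^{-1/2}S$, as in [3, Theorem 7]. It can also aim along $V^{-1/2}S$, as in Theorem 3, but fresh noise spoils the aim. For $d=1$ only aiming is available. For $d\ge3$ aiming gains at most a constant factor. For $d=2$ it pays to combine both moves in the last batch, which yields the extra half degree of freedom.

## 4 From sharp tails to sharp regret

**Theorem 6.** *Let $d=1$. There is a forecaster, invariant under rescaling of the covariates, such that on every sequence with $|y_t|\le1$,*
$$\mathrm{Reg}(T)\le2\log T+\log(1+R_T)+O(1)\le3\log T+O(1).$$
*Conversely, there is an environment in which every forecaster has $\mathbb E\,\mathrm{Reg}(T)\ge3\log T-O(1)$.*

The forecaster applies Vovk's aggregating algorithm [15] to the mixture behind Theorem 2. Like the algorithm of [3], it keeps weight on the zero prediction. The environment conditions the martingale of Theorem 2 on reaching $u\asymp T^{1/4}$, and then drives $R_t$ up to order $T$.

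The expression $2\log T+\log(1+R_T)$ accounts for both this theorem and the first line of Corollary 4. Centered outcomes keep $R_T$ at order $\log T$, whereas biased outcomes can raise it to order $T$. In particular, the minimax regret is asymptotically $3/2$ times the worst-case mean of the martingale.

## Appendix A. Proofs from Section 2

### A.1 Proof of Lemma 1

Repeat the attempt and freeze at the first success. If $q\ge1/2$, one attempt suffices. Otherwise, an attempt conditioned on failure has mean duration at most $2\bar\tau$.

Let $k=\lceil(T-n+1)/(4\bar\tau)\rceil$ and $i\le k$. Given that the first $i-1$ attempts fail, their total duration has mean at most $(T-n+1)/2$. By Markov's inequality it is at most $T-n$ with probability at least $1/2$, and attempt $i$ then finishes in time. The success probability is therefore at least
$$\tfrac12\sum_{i\le k}q(1-q)^{i-1}\ge\tfrac14\min\{1,kq\}.\qquad∎$$

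## Appendix B. Proofs from Section 3

Let $s(z)=\int_0^ze^{v^2/2}dv$. We use repeatedly that
$$s(z)\lesssim\frac{e^{z^2/2}}{\sqrt{1+z^2}}\quad(z\ge0),\qquad s(z)\asymp\frac{e^{z^2/2}}{\sqrt{1+z^2}}\quad(z\ge1). \tag{4}$$

### B.1 Proof of Theorem 2

Define
$$\Psi(z)=\int_0^\infty(e^{v|z|}-1)e^{-v^2/2}\,\frac{dv}v,\qquad \pi_t(\theta)=\frac{(e^{\theta S_t}-1)_+\,e^{-\theta^2V_t/2}}{|\theta|}.$$
A change of variables gives $\int_{\mathbb R}\pi_t=\Psi(Z_t)$. For $z>0$ we have $\Psi'(z)=\sqrt{2\pi}\,\mathbb P(N\le z)e^{z^2/2}$, so $\Psi(z)\asymp s(|z|)$.

The following additive recursion resembles that of the Shiryaev–Roberts statistic [14].

**Lemma 7.** *On every path,*
$$\Psi(Z_t)\le\int\pi_{t-1}(\theta)\,e^{\theta X_tY_t-\theta^2X_t^2/2}\,d\theta+\Psi(Y_t).$$

*Proof.* For $b>0$ we have $(ab-1)_+\le(a-1)_+b+(b-1)_+$. Take $a=e^{\theta S_{t-1}}$ and $b=e^{\theta X_tY_t}$, and integrate against $e^{-\theta^2V_t/2}d\theta/|\theta|$. The second term integrates to $\Psi(\sqrt{h_t}\,Y_t)\le\Psi(Y_t)$. ∎

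**Step 1: The upper bounds.** Let $\tau$ be the first time that $|Z_t|>u$, and let $\bar\Psi=\min\{\Psi,\Psi(u)\}$. On $\{\tau\ge t\}$, Lemma 7 and sub-Gaussianity give
$$\mathbb E[\bar\Psi(Z_t)\mid\mathcal F_{t-1}]\le\bar\Psi(Z_{t-1})+\mathbb E[\bar\Psi(Y_t)\mid\mathcal F_{t-1}].$$
Hence $\Psi(u)\,\mathbb P(\tau\le T)\le\sum_{t\le T}\mathbb E\bar\Psi(Y_t)$.

For bounded noise, each summand is at most $\Psi(1)$. For sub-Gaussian noise, we have $\mathbb Ee^{v|Y_t|}\le2e^{v^2/2}$. Splitting the integral for $\Psi(|Y_t|\wedge u)$ at $1$ and $2u$ gives
$$\mathbb E\bar\Psi(Y_t)\le\mathbb Ee^{|Y_t|}+\int_1^{2u}\frac{2\,dv}v+\int_{2u}^\infty e^{vu-v^2/2}dv\lesssim\log u .$$
Both upper bounds now follow from (4).

**Step 2: A short dyadic attempt.** Fix an integer $j_0$ with $\sum_{j\ge j_0}2e^{-j^{1/3}/8}\le1/2$. Assume first that $u\ge u_0:=\max\{8,\sqrt{j_0}\}$. After a restart, use the weights
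$$x_j=\max\{j^{-1/3},\,8/u\},\qquad 1\le j\le n:=\lfloor u^4/4\rfloor+1 .$$
Let $S_j,V_j,Z_j$ refer to this attempt alone. Then
$$x_j\le1,\qquad V_j\ge j^{1/3},\qquad V_n>16u^2,\qquad\sum_{j\le n}x_j^4\lesssim1 .$$

Declare success as soon as $Z_j>u$. Declare failure as soon as $j\ge j_0$ and $S_j<V_j/4$. Since $V_n>16u^2$, the duration $\tau$ is at most $n$. By Hoeffding's inequality,
$$\mathbb E\tau\le j_0+\sum_{j=j_0}^ne^{-V_j/32}\lesssim1.$$

**Step 3: Its success probability.** We use the mixture change of measure of Lai and Siegmund [9]. Under $Q_\theta$, let the signs be independent with means $\tanh(\theta x_j)$, and put $Q=\int_1^2Q_\theta\,d\theta$.

For $\theta\in[1,2]$, the mean of $S_j$ under $Q_\theta$ lies in $[3V_j/4,2V_j]$. A deviation larger than $V_j/2$ has probability at most $2e^{-V_j/8}$. So, with $Q$-probability at least $1/2$,
$$V_j/4\le S_j\le3V_j\qquad\text{for all } j_0\le j\le n.$$

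On this event the attempt succeeds. Since $Z_j^2\le j$, we have $\tau>u^2\ge j_0$. Therefore $u<Z_\tau\le3\sqrt{V_\tau}$ and $0<Z_{\tau-1}\le u$. By (1), the event
$$A=\{\text{success},\ V_\tau\ge u^2/9,\ Z_\tau^2\le u^2+1\}$$
satisfies $Q(A)\ge1/2$.

Using $\log\cosh a\ge a^2/2-a^4/12$ and the bound on $\sum x_j^4$, we have on $A$
$$\frac{dQ}{d\mathbb P}\Big|_{\mathcal F_\tau}\lesssim\int_{\mathbb R}e^{\theta S_\tau-\theta^2V_\tau/2}d\theta=\sqrt{\frac{2\pi}{V_\tau}}\,e^{Z_\tau^2/2}\lesssim\frac{e^{u^2/2}}u .$$
Thus $\mathbb P(A)\gtrsim ue^{-u^2/2}$. Since $T\ge u^4$, we have $T-n+1\ge3T/4$, and Lemma 1 gives the lower bound.

It remains to treat $2\le u<u_0$. If $T\ge u_0^4$, then $p_T^{\rm dy}(u)\ge p_T^{\rm dy}(u_0)\gtrsim1$. Otherwise equal weights give $R_T=T>u^2$ with probability $2^{1-T}\gtrsim1$. ∎

### B.2 One Gaussian step

Fix $z\in\mathbb R$ and $h\in[0,1]$. Put
$$z'=\sqrt{1-h}\,z+\sqrt h\,N,\qquad\Delta=z'^2-z^2,\qquad\nu(A)=\mathbb E[e^{\Delta/2};A].$$
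We call $\nu(A)$ the *tilted mass* of $A$. Over several steps the factors $e^{\Delta/2}$ telescope. Thus, starting from $R=0$, any event $A$ on which the final value satisfies $R\le u^2+1$ has
$$\mathbb P(A)\ge e^{-(u^2+1)/2}\,\mathbb E[e^{R/2};A], \tag{5}$$
and the expectation is computed by composing the one-step measures $\nu$.

Define
$$\omega(y)=\begin{cases}(1+y)^{-1/2},&y\ge0,\\ e^{y/2},&y<0.\end{cases}$$
Since $\Delta\le N^2$, for all real $y$,
$$\mathbb P(\Delta>y)\le\mathbb P(N^2>y)\lesssim e^{-y/2}\omega(y). \tag{6}$$

Let $w=\sqrt h\,z-\sqrt{1-h}\,N$. The map $(z,N)\mapsto(z',w)$ is an orthogonal involution, so $\Delta=N^2-w^2$ and $N=\sqrt h\,z'-\sqrt{1-h}\,w$. For $h>0$ it follows that
$$\nu(dz')=h^{-1/2}\varphi(w)\,dz',\qquad w=(z-\sqrt{1-h}\,z')/\sqrt h . \tag{7}$$
In particular, for $h<1$,
$$\nu=(1-h)^{-1/2}\;\mathsf N\Big(\frac z{\sqrt{1-h}},\frac h{1-h}\Big). \tag{8}$$

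**Lemma 8.**

1. *On $[1,\infty)$, the $\nu$-density of $\Delta$ is at most $\Delta^{-1/2}$.*
2. *For $U\ge1$, we have $\nu(|z'|\le U)\le2U/\max\{1,|z|\}$.*
3. *If $z\ne0$, $y\ge1$ and $h=y/(z^2+y)$, then the $\nu$-density of $\Delta$ is $\gtrsim y^{-1/2}$ on $[y-\sqrt y,\,y+\sqrt y]$.*
4. *For $y\ge0$ and $m=\sqrt{1+y/(1+z^2)}$,*
$$\int\omega(y-\Delta)\,d\nu\lesssim m^{1/2}(1+y)^{-1/4}.$$

*Proof.* Parts 1 and 2 are trivial when $h=0$, so in proving them we assume $h>0$.

*Part 1.* For $\Delta\ge1$,
$$\sqrt h\,|z'|\ge|N|-|w|=\frac\Delta{\sqrt{\Delta+w^2}+|w|}\ge\frac{\sqrt\Delta}{1+2|w|}.$$
By (7), each sign of $z'$ contributes density $\varphi(w)/(2\sqrt h\,|z'|)$. The claim follows because $(1+2|w|)\varphi(w)\le1$.

*Part 2.* First let $|z|\le1$. If $h\le1/2$, the total mass is at most $\sqrt2$. If $h>1/2$, the density (7) is at most $1$.

Now let $|z|>1$. If $\sqrt{1-h}\ge|z|/(2U)$, the total mass is at most $2U/|z|$. Otherwise $|w|\ge|z|/(2\sqrt h)$ on $\{|z'|\le U\}$. The density there is then at most $2|w|\varphi(w)/|z|\le1/|z|$.

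*Part 3.* Take $z>0$, consider only $z'>0$, and let $z_*=\sqrt{z^2+y}$. If $|\Delta-y|\le\sqrt y$, then $|z'-z_*|\le\sqrt y/z_*$. Hence $|w|=z|z'-z_*|/\sqrt y\le1$ and $hz'^2\le2y$. The density is therefore at least $\varphi(1)/(2\sqrt{2y})$.

*Part 4.* Since $\omega(a)\le e^{a/2}$ for all $a$, the integral is at most $e^{y/2}$. This settles $y<2$.

For $y\ge2$, set $L=m\sqrt y/4$, so that $L\le y/2$. We split the integral into three regions.

- The region $\Delta>y$ contributes $e^{y/2}\mathbb P(\Delta>y)\lesssim y^{-1/2}$, by (6).
- The region $y-L<\Delta\le y$ contributes $\lesssim\sqrt{L/y}$, by part 1.
- The region $\Delta\le y-L$ has mass $\lesssim m$, by part 2 with $U=\sqrt{1+z^2+y}$. It contributes $\lesssim m/\sqrt L$.

Each contribution is $\lesssim m^{1/2}y^{-1/4}$. ∎

For a current value $0\le R\le u^2$, write from now on
$$G=u^2-R,\qquad M=M(R)=\sqrt{\frac{1+u^2}{1+R}} .$$

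### B.3 Proof of Theorem 3: upper bound

**Step 1: Separate the sign changes.** Fix $h$. For $z\ge0$ and a function $k\ge0$ on $[0,\infty)$, define
$$\mathsf Kk(z)=\mathbb E[\operatorname{sgn}(z')\,k(|z'|)].$$
The variable $z'$ is normal with nonnegative mean, so $\mathsf K$ is integration against a nonnegative measure.

If $h=1$, then $\mathsf K=0$. If $h<1$, then (8) gives
$$\frac d{dz}\mathbb Es(z')=\sqrt{1-h}\;\mathbb Ee^{z'^2/2}=e^{z^2/2}.$$
Since $s$ is odd, $\mathsf Ks=s$ in this case. Thus $\mathsf Ks\le s$ always.

Suppose $k$ is nondecreasing and $k(0)=0$. Its odd extension is nondecreasing, and hence so is $\mathsf Kk$. Also, $z'<0$ implies $N<0$ and $|z'|\le|N|$. Therefore
$$\mathbb Ek(|z'|)=\mathsf Kk(z)+2\,\mathbb E[k(|z'|);z'<0]\le\mathsf Kk(z)+\mathbb Ek(|N|). \tag{9}$$

**Step 2: Each round halves an exponent.** For $0\le z\le u$ and $R=z^2$, let
$$\bar s(z)=\frac{s(z)}{s(u)},\qquad r(z)=\frac1{M\sqrt{1+G}}.$$
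Extend both functions by $1$ to $z>u$. They are nondecreasing, and $\mathsf K\bar s\le\bar s$ on $[0,u]$.

By (4), $\bar s\lesssim Me^{-G/2}$ on $[0,u]$, and the two sides are comparable on $[1,u]$. In particular,
$$\bar s(z)r(z)\lesssim e^{(z^2-u^2)/2}\,\omega(u^2-z^2)\qquad\text{for all }z\ge0.$$
For $1\le z\le u$, inequality (6) and Lemma 8(4), with $y=G$ and $m=M$, give
$$\mathsf K\mathbf 1_{(u,\infty)}(z)\lesssim e^{-G/2}(1+G)^{-1/2},\qquad\mathsf K(\bar sr)(z)\lesssim e^{-G/2}M^{1/2}(1+G)^{-1/4}.$$
So there is a universal $A\ge1$ such that, on $[1,u]$,
$$\mathsf K\mathbf 1_{(u,\infty)}\le A\,\bar sr,\qquad\mathsf K(\bar sr)\le A\,\bar sr^{1/2}.$$
For $0<\epsilon\le1$, Hölder's inequality now yields, on $[1,u]$,
$$\mathsf K(\bar sr^\epsilon)\le(\mathsf K\bar s)^{1-\epsilon}\big(\mathsf K(\bar sr)\big)^\epsilon\le A^\epsilon\,\bar sr^{\epsilon/2}.$$

Set $\epsilon_n=2^{1-n}$ for $n\ge0$, and define
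$$k_0=\mathbf 1_{(u,\infty)},\qquad k_n=A^{3-2\epsilon_n}\,\bar sr^{\epsilon_n}\quad(n\ge1).$$
We have shown that $\mathsf Kk_n\le k_{n+1}$ on $[1,u]$. By monotonicity, $\mathsf Kk_n\le k_{n+1}(1)$ on $[0,1]$. Together with (9) and symmetry, this gives, for every $h$ and every $|z|\le u$,
$$\mathbb Ek_n(|z'|)\le k_{n+1}(|z|)+b_n,\qquad b_n:=k_{n+1}(1)+\mathbb Ek_n(|N|).$$

Stop the process $k_{T-t}(|Z_t|)$ when $|Z_t|$ first exceeds $u$. It starts at zero and is at least $1$ at a crossing. Consequently,
$$p_T^{\rm ga}(u)\le\sum_{n=0}^{T-1}b_n .$$

**Step 3: Evaluate the sum.** Since $r(1)\asymp u^{-2}$, we have $k_{n+1}(1)\lesssim u^{1-\epsilon_n}e^{-u^2/2}$. Also $\mathbb Ek_0(|N|)\lesssim u^{-1}e^{-u^2/2}$. For $n\ge1$ and $\epsilon=\epsilon_n\le1$,
$$\begin{aligned}e^{u^2/2}\,\mathbb Ek_n(|N|)&\lesssim\frac1u+\int_0^uM^{1-\epsilon}(1+G)^{-\epsilon/2}dz\\&\lesssim\frac1u+u^{1-2\epsilon}\int_0^{u/2}(1+z)^{\epsilon-1}dz+\int_{u/2}^u\big(u(u-z)\big)^{-\epsilon/2}dz\\&\lesssim u^{1-\epsilon}\min\{1/\epsilon,\log u\}.\end{aligned}$$
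Thus $b_n\lesssim a_{n+1}(u)e^{-u^2/2}$ for all $n\ge0$. ∎

### B.4 Proof of Theorem 3: lower bound

If $u<16$, a single round succeeds with probability $\gtrsim1$. Let $u\ge16$. For each $j\le J$, we construct an attempt of at most $j$ rounds with expected duration $O(1)$ and success probability $\gtrsim a_j(u)e^{-u^2/2}$. For $j=1$, a single draw suffices.

**Step 1: Two moves.** Both moves start from $0<z\le u$, with gap $G=u^2-z^2$.

The *final move* applies Lemma 8(3) with $y=\max\{G,1\}$. It gives the event $u^2<z'^2\le u^2+1$ tilted mass $\gtrsim(1+G)^{-1/2}$.

The *approach with margin $a$* sets $\sigma=\sqrt G/z$ and $z_*=u-a\sigma$. If $z_*\le z$, take $h=0$. Otherwise take $h=1-z^2/z_*^2$. In the latter case, (8) shows that $\nu$ is $z_*/z$ times a normal law with mean $z_*$ and variance at most $\sigma^2$. In both cases,
$$\nu\big(u-2a\sigma\le z'\le u\big)\ge\max\{1,z_*/z\}\,\mathbb P(|N|\le a). \tag{10}$$
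On this event the new gap is at most $4au\sqrt G/z$. Off this event, we abandon the attempt.

**Step 2: The attempt.** Restart, and continue only if the first value $z$ lies in $[4,u/2]$. The tilted density of $z$ is the constant $(2\pi)^{-1/2}$.

If $j=2$, make the final move. The total tilted mass is $\gtrsim u\cdot u^{-1}\asymp a_2(u)$.

If $j\ge3$, first approach with margin $1$. Here $\sigma\le u/z\le u/4$. By (10), with tilted mass $\gtrsim u/z$ we reach a point of $[u/2,u]$ with gap at most $4u^2/z$.

Next approach with margins $j-3,j-4,\dots,1$, in that order. From $[u/2,u]$ we have $\sigma\le2$, and these margins satisfy $a\le J-3\le u/8$. So the state remains in $[u/2,u]$, and each step replaces $G$ by at most $8a\sqrt G$.

These steps have combined tilted mass at least $\prod_{a\ge1}\mathbb P(|N|\le a)>0$. They leave a gap of at most
$$(4u^2/z)^{2^{3-j}}\prod_{a\ge1}(8a)^{2^{1-a}}\lesssim(u^2/z)^{2^{3-j}}.$$

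Now make the final move. With $\epsilon=2^{2-j}$, the total tilted mass is at least a constant times
$$\int_4^{u/2}\frac uz\Big(\frac z{u^2}\Big)^\epsilon dz\gtrsim u^{1-\epsilon}\min\{1/\epsilon,\log u\}\asymp a_j(u).$$
By (5), the success probability is as claimed.

The attempt continues beyond round two only if $Z_2^2\ge u^2/4$. By (1), this has probability at most $\mathbb P(\chi^2_2\ge u^2/4)=e^{-u^2/8}$. The expected duration is therefore at most $2+Je^{-u^2/8}\lesssim1$.

**Step 3: Repetition.** The sequence $a_i(u)$ is nondecreasing. It at least doubles while $2^{i+1}\le\log u$, and it has order $u\log u$ for $i\ge J$. Hence, with $j=\min\{T,J\}$,
$$\sum_{i\le T}a_i(u)\asymp(T-j+1)\,a_j(u).$$
Lemma 1 completes the proof. ∎

### B.5 Proof of Corollary 4

Let $\ell(u)=u$ in the first case and $\ell(u)=u\log u$ in the second. Let $b$ be the claimed expression without its $O(1)$ term. Then $T\ell(\sqrt b)e^{-b/2}\asymp1$.

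For $y\ge0$, Theorem 2 gives $\mathbb P(R_T>b+y)\lesssim(1+y)e^{-y/2}$. Integrating proves the upper bound.

For the lower bound, run phases $i=1,\dots,I$, where $I=\lfloor b/8\rfloor$. Phase $i$ begins with a restart, lasts $T_i=\lfloor2^{-i}T\rfloor$ rounds, and aims at the threshold $u_i^2=b-4i$. For large $T$,
$$u_i^2\ge b/2,\qquad T_i\ge\sqrt T/2\ge u_i^4,\qquad T_i\,\ell(u_i)e^{-u_i^2/2}\gtrsim(e^2/2)^i\ge1 .$$
By Theorem 2 or (3), each phase can be made to succeed with conditional probability at least a universal $c>0$. Freeze after the first successful phase. Then
$$\mathbb ER_T\ge b-4/c-b(1-c)^I=b-O(1).\qquad∎$$

### B.6 Proof of Theorem 5

For $d=1$, a batch is equivalent to one Gaussian round, so Theorem 3 applies. Let $d\ge2$.

**Step 1: Diagonalize a batch.** A batch with Gram matrix $\Sigma$ replaces $V$ by $V+\Sigma$ and adds a conditionally $\mathsf N(0,\Sigma)$ vector to $S$. On the range of $V+\Sigma$, choose coordinates in which $V=\operatorname{diag}(1-h_i)$ and $\Sigma=\operatorname{diag}(h_i)$. Since $S$ lies in the range of $V$, the old and new values of the statistic are
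$$R=\sum_{i=1}^dz_i^2,\qquad R'=\sum_{i=1}^dz_i'^2,\qquad z_i'=\sqrt{1-h_i}\,z_i+\sqrt{h_i}\,N_i .$$
Here the $N_i$ are independent standard normals, and unused coordinates have $z_i=h_i=0$. The tilted measure $\nu=e^{(R'-R)/2}\,\mathbb P$ is the product of the scalar measures $\nu_i$ of Section B.2.

Conversely, if $V\succ0$, we can realize $z=(\sqrt R,0,\dots,0)$ together with any $h\in[0,1)^d$. Choose an orthonormal basis whose first vector is parallel to $V^{-1/2}S$. In this basis take $\Sigma=V^{1/2}\operatorname{diag}(h_i/(1-h_i))V^{1/2}$.

**Step 2: The lower bounds.** Begin with $\Sigma=I$. In later batches use $z=(\sqrt R,0,\dots,0)$, $h_1=0$ and $h_2=\dots=h_d=h$. After $b$ batches, the statistic has the law of the independent sum $\chi^2_d+h\chi^2_{(d-1)(b-1)}$. Taking $b=B$ and $h\uparrow1$ proves the lower bound for $d\ge3$.

For $d=2$, use this construction for $B-1$ batches. The limiting law is $\chi^2_B$. So for $h$ close to $1$, the event $u^2/4\le R\le u^2/2$ has tilted mass $\gtrsim u^B$. On this event $G\asymp u^2$.

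In the last batch take $h_1=G/u^2$ and $h_2=1-u^{-2}$. By (7), the event $0\le\Delta_2\le\sqrt G$ has $\nu_2$-mass $\gtrsim G^{1/4}$. For each such $\Delta_2$, Lemma 8(3) gives the event $G<\Delta_1+\Delta_2\le G+1$ a $\nu_1$-mass $\gtrsim G^{-1/2}$. The total tilted mass is $\gtrsim u^{B-1/2}$, and (5) gives the lower bound.

**Step 3: The upper bound with one batch left.** For $R\le u^2$, let $e^{-G/2}g_n(R)$ be the largest probability of exceeding $u^2$ at the end of one of the next $n$ batches, starting from any state with value $R$. If $\tilde g$ is a measurable majorant of $g_n$, then
$$g_{n+1}(R)\le g_1(R)+\sup_\nu\int_{R'\le u^2}\tilde g(R')\,d\nu. \tag{11}$$

Order the coordinates so that $z_1^2\ge R/d$. Since $\Delta_i\le N_i^2$,
$$\mathbb P(R'>u^2)\le\mathbb P(\Delta_1+\chi^2_{d-1}>G),$$
where the chi-squared variable is independent of $\Delta_1$. Note also that $G-\Delta_1\le u^2$.

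For $d=2$, inequality (6) and Lemma 8(4), in which $m\lesssim M$, give
$$g_1(R)\lesssim M^{1/2}(1+G)^{-1/4}. \tag{12}$$

For $d\ge3$, we have $\mathbb P(\chi^2_{d-1}>a)\lesssim u^{d-3}e^{-a/2}$ on $0\le a\le u^2$. Lemma 8(2) gives $\nu_1(\Delta_1\le G)\lesssim M$, and (6) handles $\Delta_1>G$. Hence
$$g_1(R)\lesssim Mu^{d-3}. \tag{13}$$

**Step 4: Two batches left when $d=2$.** Insert (12) into (11). Bound $M(R')$ by $M(z_1'^2)$, and integrate first over the second coordinate. Put $a=G-\Delta_1\le u^2$. Since $\nu_2(\Delta_2\le1)\le\sqrt e$, Lemma 8(1) gives
$$\int_{\Delta_2\le a}(1+a-\Delta_2)^{-1/4}d\nu_2\le\sqrt e+\int_0^{a_+}y^{-1/2}(a_+-y)^{-1/4}dy\lesssim u^{1/2}.$$

For the first coordinate, split $\{|z_1'|\le u\}$ into dyadic shells with outer radii $U=1,2,4,\dots$ below $2u$. Lemma 8(2) gives
$$\int_{|z_1'|\le u}M(z_1'^2)^{1/2}d\nu_1\lesssim\sum_U\Big(\frac uU\Big)^{1/2}\frac U{\sqrt{1+R}}\lesssim M .$$
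Therefore
$$g_2(R)\lesssim Mu^{1/2}. \tag{14}$$

**Step 5: Each further batch costs $u^{d-1}$.** Applying Lemma 8(2) to every coordinate gives $\nu(R'\le U^2)\lesssim U^d/\sqrt{1+R}$. Since $d\ge2$, a decomposition into dyadic shells yields
$$\int_{R'\le u^2}M(R')\,d\nu\lesssim\sum_U\frac uU\cdot\frac{U^d}{\sqrt{1+R}}\lesssim Mu^{d-1}.$$

Now iterate (11). Starting from (13), we obtain $g_B\lesssim Mu^{(d-1)B-2}$ for $d\ge3$. Starting from (14), we obtain $g_B\lesssim Mu^{B-3/2}$ for $d=2$. Since $M(0)\asymp u$, in both cases $g_B(0)\lesssim u^{\kappa-2}$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 6: upper bound

With $\Psi$ and $\pi_t$ as in Section B.1, define
$$W_t=\Psi(Z_t)+(T-t+1)\Psi(1),\qquad F_t(y)=(T-t+2)\Psi(1)+\int\pi_{t-1}(\theta)e^{\theta x_ty-\theta^2x_t^2/2}d\theta .$$
The forecaster predicts
$$\hat y_t=\operatorname{clip}_{[-1,1]}\Big(\tfrac12\log\frac{F_t(1)}{F_t(-1)}\Big).$$
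Rescaling all covariates leaves $F_t$ unchanged.

The function $F_t(y)/W_{t-1}$ is a probability mixture of functions $e^{ay-a^2/2}$. We recall why this implies Vovk's mixability inequality [15]:
$$\rho(y):=\frac{F_t(y)}{W_{t-1}}\,e^{-\hat y_ty+\hat y_t^2/2}\le1\qquad(|y|\le1).$$

Let $\xi$ be a sign with mean $\hat y_t$. Hoeffding's lemma gives $\mathbb Ee^{(a-\hat y_t)\xi}\le e^{(a^2-\hat y_t^2)/2}$ for every $a$. Hence $\mathbb E\rho(\xi)\le1$.

If no clipping occurs, then $\rho(1)=\rho(-1)$. If clipping occurs, then $\xi$ is concentrated at the endpoint where $\rho$ is larger. In both cases $\rho(\pm1)\le1$, and convexity extends the bound to $[-1,1]$.

By Lemma 7,
$$W_t\le F_t(y_t)\le W_{t-1}e^{\hat y_ty_t-\hat y_t^2/2}.$$
Together with (2), this gives $\mathrm{Reg}(T)\le R_T+2\log(W_0/W_T)$. We have $W_0=(T+1)\Psi(1)$, and (4) gives $W_T\gtrsim e^{R_T/2}/\sqrt{1+R_T}$. This proves the first inequality. The second holds because $R_T\le T$, by (1). ∎

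### C.2 Proof of Theorem 6: lower bound

We specify a law for the outcomes, and choose the covariates as functions of the past outcomes. Let $\mu_t=\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$. By (2), every forecaster satisfies
$$\mathbb E\,\mathrm{Reg}(T)\ge\mathbb E\Big[R_T-\sum_{t=1}^T\mu_t^2\Big]. \tag{15}$$
Restarts may be used to bound the right-hand side from below, because the approximation in Section 2.1 leaves the law of the outcomes unchanged.

We may assume that $T$ is large. Put $n=\lfloor T/2\rfloor$ and $u=n^{1/4}$.

**Step 1: Condition on a rare crossing.** For the first $n$ rounds use the dyadic strategy of Theorem 2, frozen when $|Z_t|$ first exceeds $u$. By (1), the event $A=\{u^2<R_n\le u^2+1\}$ has probability $\gtrsim nue^{-u^2/2}$ under uniform signs.

Draw $y_1,\dots,y_n$ from the uniform law conditioned on $A$. Pinsker's inequality and the chain rule for relative entropy give
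$$\sum_{t\le n}\mathbb E\mu_t^2\le2\log\frac1{\mathbb P(A)}.$$
Hence
$$\mathbb E\Big[R_n-\sum_{t\le n}\mu_t^2\Big]\ge2\log(nu)-O(1). \tag{16}$$

**Step 2: Follow least squares.** Condition on the first $n$ rounds, and write $R$ for the value reached. Index the next $n$ rounds by $j=1,\dots,n$, with index $0$ for the current state. Choose units so that $V_0=4R$. The estimate $\hat\theta_j=S_j/V_j$ then starts at $|\hat\theta_0|=1/2$.

While $|\hat\theta_{j-1}|\le1$, present $x_j=\sqrt{j/n}$ and draw a sign $y_j$ with mean $\mu_j=\hat\theta_{j-1}x_j$. Once the estimate leaves $[-1,1]$, and in any leftover round, present $x=y=0$.

The estimate is a martingale with increments $x_j(y_j-\mu_j)/V_j$. Its total variance is at most $\sum_jx_j^2/V_j^2\le1/V_0$. By Kolmogorov's inequality, it leaves $[-1,1]$ with probability at most $4/V_0\le u^{-2}$.

In an active round we have the identity $R_j-R_{j-1}=y_j^2-(1-h_j)(y_j-\mu_j)^2$. Therefore
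$$\mathbb E[R_j-R_{j-1}-\mu_j^2\mid\text{past}]=h_j(1-\mu_j^2)\ge h_j(1-j/n)\ge0 .$$

Along the active schedule, $V_j=V_0+j(j+1)/(2n)$, so $h_j\le\min\{1/2,\,2/(j+1)\}$. It follows that $\sum_jh_j\,j/n\le2$ and $\sum_jh_j^2\le3$. Using $-\log(1-h)\le h+h^2$ for $h\le1/2$, we obtain
$$\sum_{j=1}^nh_j(1-j/n)\ge\log(V_n/V_0)-5\ge\log(n/u^2)-O(1).$$

The second phase thus contributes at least
$$(1-u^{-2})\big(\log(n/u^2)-O(1)\big)=\log(n/u^2)-O(1)$$
to (15). Adding (16) gives
$$\mathbb E\,\mathrm{Reg}(T)\ge2\log(nu)+\log(n/u^2)-O(1)=3\log T-O(1).\qquad∎$$
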